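# HOW OFTEN MUST THE ASYMPTOTES MOVE? THE DETERMINISTIC BLACK-BOX TRADE-OFF BETWEEN FACTORIZATIONS AND SOLVES FOR A CLASS OF SEPARABLE CONVEX PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** When separable approximations are combined with linear constraints, a change of their curvature, that is, a move of the asymptotes, costs a matrix factorization. We study the minimization of a weighted mean of the values $f(x_j)$ over an affine subspace, where $f$ is convex and $f(x)-x^2/2$ is 1-Lipschitz. We consider deterministic methods that access the subspace only through exact weighted least-squares solves, in the worst case over all dimensions. For each such $f$, each accuracy $\varepsilon\le1$, and each number $r$ of factorizations, we determine the necessary number of solves within a factor $O(\log(2/\varepsilon))$. The answer is given by an extremal problem on the graph of $\partial f$. Up to that factor, it never exceeds $\varepsilon^{-1/(2-2^{1-r})}$, and it has this order for the function arising in truss design. Again up to that factor, moving the asymptotes gives at most a quadratic speed-up.

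**Key words.** method of moving asymptotes, separable convex programming, operator splitting, oracle complexity, truss design

**AMS subject classifications.** 65K05, 90C25, 90C60, 74P05

## 1. Motivation and theoretical justification

Svanberg's method of moving asymptotes [20] replaces a nonlinear program by convex separable ones whose curvature is set by the position of poles. Fleury [8] took this curvature from diagonal second derivatives. Bachar, Estebenet, and Guessab [2] showed that a linear term plus one pole per variable gives subproblems with explicit solutions. They treated unconstrained problems, identified the update of the asymptotes as a difficult point, and proposed constraints as the next step.

Constraints give this update a price. Consider the problem

$$\min_{\boldsymbol x\in\mathcal E}F(\boldsymbol x),\qquad F(\boldsymbol x)=\sum_{j=1}^d v_jf(x_j),\tag{1.1}$$

where $v_j>0$, $\sum v_j=1$, and $\mathcal E=\{\boldsymbol x:G\boldsymbol x=\boldsymbol l\}$ is any nonempty affine subspace. Throughout, $f:\mathbb R\to\mathbb R$ is convex, $\Gamma$ is the graph of $\partial f$, and

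$$|y-x|\le1\qquad\text{for all }(x,y)\in\Gamma.\tag{1.2}$$

This condition fixes the scale and the growth of $f$. It allows both kinks and affine pieces.

The subproblems remain univariate if the constraints are handled by a separate step,

$$\Pi_{\boldsymbol w}(\boldsymbol z)=\arg\min_{\boldsymbol x\in\mathcal E}\sum_j v_jw_j(x_j-z_j)^2,\qquad \boldsymbol w>0.\tag{1.3}$$

We call one evaluation of (1.3) a *solve*. Each new vector $\boldsymbol w$ requires a *factorization* of $G\operatorname{diag}(v_jw_j)^{-1}G^\top$, which usually costs far more. In truss design, the accompanying univariate subproblem is a linear term plus a pole at $-1/w_j$; see Section 4. We therefore say that the asymptotes move when $\boldsymbol w$ changes.

Let $N_f(\varepsilon,r)$ be the least $N$ for which some deterministic method finds $\boldsymbol x\in\mathcal E$ with $F(\boldsymbol x)\le\min_{\mathcal E}F+\varepsilon$, for all $d$, $\boldsymbol v$, and $\mathcal E$, using at most $N$ solves and $r$ distinct vectors $\boldsymbol w$. The method knows $f$, $d$, and $\boldsymbol v$, and it learns about $\mathcal E$ only through (1.3). All other computations are exact and free.

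Earlier work mostly concerns the two extreme values of $r$.

- With a fixed metric, splitting methods need $O(1/\varepsilon)$ steps [11]. This improves to $O(\varepsilon^{-1/2})$ under strong convexity [4], and to geometric convergence if $f$ is also smooth [9]. Lower bounds for a fixed metric appear in [5, 17].
- Interior-point methods [16] and reweighted least squares [7] may change the weights at every step. Their bounds grow with $d$.
- Between these extremes, practical codes reuse factorizations by heuristic rules [1, 19]. The closest theoretical idea is due to Xiong and Freund [21], who speed up a first-order method by rescaling at a point of the central path. Scalings learned online are studied in [22].

To our knowledge, the optimal dependence on $r$ has not been determined, even for a single nonsmooth $f$. We express it through the geometry of $\Gamma$. For points $P=(x,y)$ and $P'=(x',y')$ of the plane, write

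$$[P,P']=(x-x')(y-y').$$

This is nonnegative on $\Gamma$. Let $P=(X,Y)$ and $P'=(X',Y')$ be random points of $\Gamma$ with finitely many values, such that $(P,P')$ and $(P',P)$ have the same law. We call the pair *$(\delta,\varepsilon)$-admissible* if

$$\operatorname{Cov}(X,Y)\le\delta,\qquad \mathbb E[P,P']\le\varepsilon.$$

Its *spread* is $\Omega=\big(\mathbb E(X-X')^2\,\mathbb E(Y-Y')^2\big)^{1/2}$. Define

$$\kappa(\delta,\varepsilon)=\frac{\sup\Omega}{\varepsilon},\qquad K_f(\varepsilon,r)=\inf\max_{1\le i\le r}\kappa(\varepsilon_{i-1},\varepsilon_i).$$

The supremum runs over admissible pairs and the infimum over sequences

$$\varepsilon_0=\infty,\qquad 1\ge\varepsilon_1\ge\dots\ge\varepsilon_r=\varepsilon.\tag{1.4}$$

Roughly, $\kappa(\delta,\varepsilon)$ is the cost of reaching accuracy $\varepsilon$ with asymptotes placed at accuracy $\delta$.

Our results hold for every convex $f$ satisfying (1.2), every $0<\varepsilon\le1$, and every $r\ge1$. The letter $C$ denotes absolute constants.

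1. The trade-off is determined function by function (Theorem 3.4):
$$K_f(\varepsilon,r)/1200<N_f(\varepsilon,r)\le C\,K_f(\varepsilon,r)\log(2/\varepsilon).$$
2. An explicit rule for the asymptotes needs at most $C\varepsilon^{-\alpha_r}\log(2/\varepsilon)$ solves, where $\alpha_r=1/(2-2^{1-r})$ (Corollary 3.6). The exponents $1,\frac23,\frac47,\frac8{15},\dots$ are all optimal in the above model for the truss function (Theorem 4.1).
3. Up to the logarithm, moving the asymptotes gives at most a quadratic speed-up. If $f$ is strongly convex or has a Lipschitz derivative, the gain is at most a factor $O_f(\log(2/\varepsilon))$ (Corollary 3.7).

Section 2 constructs the curvatures in one variable. Section 3 contains the algorithm, its convergence proof, and the lower bound. Section 4 treats trusses, and Section 5 lists what remains open.

## 2. Univariate objective function

By (1.2), any $P,P'\in\Gamma$ satisfy $|(x-x')-(y-y')|\le2$, or equivalently

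$$(x-x')^2+(y-y')^2\le2[P,P']+4.\tag{2.1}$$

If $P$ is fixed and $P'$ tends to infinity along $\Gamma$, each of the two squares divided by $[P,P']$ tends to 1. To *draw the chord* $Q,Q'$ means to let $(P,P')$ be $(Q,Q')$ or $(Q',Q)$ with equal probability.

**LEMMA 2.1.** *Let $0<\varepsilon\le1$, $\varepsilon\le\delta\le\infty$, and $0<t\le1$. Then $1\le\kappa(\delta,\varepsilon)\le3/\varepsilon$ and*

$$\kappa(\delta,\varepsilon)\le\kappa(t\delta,t\varepsilon)\le\kappa(\delta,t\varepsilon)\le\kappa(\delta,\varepsilon)/t.$$

*In particular, $\kappa$ is continuous and nonincreasing in $\varepsilon$, and $K_f(\varepsilon,r)\ge\kappa(\varepsilon,\varepsilon)$.*

*Proof.* The bound $3/\varepsilon$ follows from (2.1). For the bound 1, draw a chord with $[Q,Q']\ge\varepsilon$ with probability $\varepsilon/[Q,Q']$, and otherwise put $P=P'=Q$.

Given an admissible pair, keep it with probability $t$. Otherwise put both points at one point of $\Gamma$ with abscissa $\mathbb EX$. This multiplies the covariance, $\mathbb E[P,P']$, and the spread by $t$, which gives the first displayed inequality. The others hold because $\sup\Omega$ is nondecreasing in both arguments. ∎

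The method keeps its reference points slightly off $\Gamma$, in the middle of a level interval.

**DEFINITION 2.2.** *Given $\delta>0$ and $y^c\in\mathbb R$, let $\varphi(t)=f(t)-y^ct-\min_s(f(s)-y^cs)$. Let $L<U$ be the two solutions of $\varphi=\delta$, and put*

$$x^c=(L+U)/2,\qquad\Delta=(U-L)/2.$$

*The point $Z=(x^c,y^c)$ is a $\delta$-centre. The set of all $\delta$-centres is denoted by $\Gamma^\delta$.*

For $P=(x,y)\in\Gamma$, let $\psi_P(t)=f(t)-f(x)-y(t-x)\ge0$. Note that $\psi_P(x')\le[P,P']$ for $P'\in\Gamma$.

**LEMMA 2.3.** *The map $y^c\mapsto x^c$ is continuous and nondecreasing. For a $\delta$-centre $Z$ and $P\in\Gamma$, the number $\Lambda(P)=[P,Z]+2\delta$ satisfies*

$$\Lambda(P)\ge\delta+\psi_P(x^c),\qquad |x-x^c|\le\frac{2\Delta}{\delta}\Lambda(P),\qquad |y-y^c|\le\frac{\Lambda(P)}{\Delta}.\tag{2.2}$$

*Proof.* The function $\varphi$ depends continuously on $y^c$. It is below $\delta$ strictly between $L$ and $U$, and above $\delta$ beyond them. Hence $L$ and $U$ are continuous.

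Let $y'>y^c$, and let $t'$ minimize $f(t)-y't$. Either $U\le t'$, or
$$f(U)-f(t')-y'(U-t')\le\varphi(U)-\varphi(t')\le\delta.$$
In both cases the right endpoint for $y'$ is at least $U$. The argument for $L$ is symmetric.

Direct expansion gives $[P,Z]=\psi_P(x^c)+\varphi(x)-\varphi(x^c)$. Thus $\Lambda(P)\ge\delta+\psi_P(x^c)+\varphi(x)$, which proves the first inequality. The convex function $\varphi$ vanishes somewhere between $L$ and $U$, so $\varphi(x)\ge\delta(|x-x^c|-\Delta)/(2\Delta)$. This proves the second. The third follows from
$$0\le\psi_P(x^c\pm\Delta)\le\psi_P(x^c)+\delta\mp(y-y^c)\Delta.\qquad∎$$

For the rest of this section, let $0<\varepsilon\le1$. We assume either that $\varepsilon\le\delta\le1$ and $Z$ is a $\delta$-centre, or that $\delta=\infty$ and $Z$ is arbitrary. Put $\bar\delta=\min\{\delta,1\}$ and

$$\theta=\frac{\varepsilon}{4\delta},\qquad \lambda(P)=\theta[P,Z]+\frac\varepsilon2,\qquad D(P,P')=[P,P']+\lambda(P)+\lambda(P').$$

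We have $0\le\theta\le\frac14$, and $\lambda=\theta\Lambda$ when $\delta$ is finite. In both cases $\lambda(P)\ge\varepsilon/4+\theta\psi_P(x^c)$ on $\Gamma$.

**DEFINITION 2.4.** *Let $M\ge1$. A curvature $\tau>0$ is $M$-feasible if, for all $P,P'\in\Gamma$,*

$$\tau(x-x')^2\le M\,D(P,P'),\qquad (y-y')^2/\tau\le M\,D(P,P').$$

**THEOREM 2.5.**

*i) There is a $12\kappa(\delta,\varepsilon)$-feasible curvature. If $\delta=\infty$, it can be chosen independently of $Z$.*

*ii) The curvature $\tau=\sqrt\delta/\Delta$, or $\tau=1$ if $\delta=\infty$, is $(16\sqrt{\bar\delta}/\varepsilon)$-feasible.*

*Proof.* i) Let
$$A=\sup\frac{(x-x')^2}{D(P,P')},\qquad B=\sup\frac{(y-y')^2}{D(P,P')}.\tag{2.3}$$
Both are positive, and both are finite by (2.1). We take $\tau=\sqrt{B/A}$ and show that $\sqrt{AB}\le12\kappa(\delta,\varepsilon)$.

Take any two chords, and let $D_1,D_2$ be their values of $D$. Draw the $k$th with probability $\varepsilon/(12D_k)\le\frac16$. Otherwise put $P=P'=P_0$, where $P_0\in\Gamma$ has ordinate $y^c$. Clearly $\mathbb E[P,P']\le\varepsilon$.

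Suppose that $\delta$ is finite. The two chords contribute at most $\varepsilon/(12\theta)=\delta/3$ to $\mathbb E\Lambda(P)$. The abscissa of $P_0$ minimizes $\varphi$, so it lies within $\Delta$ of $x^c$. By (2.2),
$$\operatorname{Cov}(X,Y)=\mathbb E[P,Z]-(\mathbb EX-x^c)(\mathbb EY-y^c)\le\frac\delta3+\frac{5\Delta}{3}\cdot\frac{\delta}{3\Delta}<\delta.$$
The pair is therefore admissible in both cases. Letting the chords approach the two suprema in (2.3) gives $\sup\Omega\ge\varepsilon\sqrt{AB}/12$.

ii) For $\delta=\infty$, use (2.1). Otherwise let $t_0$ minimize $\varphi$. By (1.2),
$$\tfrac12(|s|-2)_+^2\le\varphi(t_0+s)\le2|s|+\tfrac12s^2,$$
so $0.4\,\delta\le\Delta\le3.5$. Together with (2.2), this yields
$$(x-x')^2\le[P,P']+2|x-x'|\le\frac{16\Delta}{\varepsilon}D(P,P'),$$
$$(y-y')^2\le[P,P']+2|y-y'|\le\frac{8\delta}{\varepsilon\Delta}D(P,P').\qquad∎$$

The definition of $D$ involves $\lambda$ at both points. A small dilation of $\Gamma$ about $Z$ lets the iteration control this term.

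**LEMMA 2.6.** *Let $\tau$ be $M$-feasible and $P,P^*\in\Gamma$. Put $D=D(P,P^*)$ and $\tilde P=(\tilde x,\tilde y)=P+\theta(P-Z)$. Then:*

*i) $\theta^2\tau(x-x^c)^2\le2M\lambda(P)$ and $\theta^2(y-y^c)^2/\tau\le2M\lambda(P)$.*

*ii) $[\tilde P,P^*]\ge D-3\lambda(P^*)$ and $\big(\tilde y-y^*+\tau(\tilde x-x^*)\big)^2/\tau\le24MD$.*

*iii) For every real $t$, $\ \psi_{P^*}\big((1-\theta)x+\theta x^c+t\big)\le7D+5M\tau t^2$.*

*Proof.* i) We may assume $\theta>0$. Let $Q\in\Gamma$ have abscissa $x^c$ or ordinate $y^c$. Then $\Lambda(Q)=2\delta$, and (2.2) gives $[P,Q]\le[P,Z]+4\Lambda(P)$. Hence $D(P,Q)\le6\Lambda(P)$. Now apply feasibility to $P,Q$ and use $6\theta\le2$.

ii) For any point $Q$, any real $s$, and $W=(1-s)P+sZ$, we have the identity
$$(1-s)[Q,P]+s[Q,Z]=[Q,W]+s(1-s)[P,Z].\tag{2.4}$$
With $s=-\theta$ and $Q=P^*$, it gives
$$[\tilde P,P^*]=(1+\theta)\big([P,P^*]+\lambda(P)\big)-\lambda(P^*)-\theta\varepsilon/2\ge D-3\lambda(P^*).$$
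The expression squared in the second claim is a sum of four terms. Feasibility and i) bound the left side by $4(2MD+4M\lambda(P))\le24MD$.

iii) Let $W=(1-\theta)P+\theta Z$, and let $Q=(a,b)\in\Gamma$ have abscissa $a=(1-\theta)x+\theta x^c+t$. Put $D'=D(Q,P)$ and $T=M\tau t^2$. By (2.4),
$$\tfrac34D'\le(1-\theta)[Q,P]+\lambda(Q)+\lambda(P)\le[Q,W]+\tfrac52\lambda(P).$$
Moreover,
$$[Q,W]=t(b-y)+t\theta(y-y^c)\le\sqrt{TD'}+\sqrt{2T\lambda(P)}\le\tfrac14D'+\tfrac12\lambda(P)+2T.$$
Hence $\psi_P(a)\le D'\le6\lambda(P)+4T$.

The function $\psi_{P^*}-\psi_P$ is affine with slope $y-y^*$, and it lies below $\psi_{P^*}$. Its value at $a$ is therefore at most
$$(1-\theta)\psi_{P^*}(x)+\theta\psi_{P^*}(x^c)+t(y-y^*)\le[P,P^*]+\lambda(P^*)+\sqrt{TD}.$$
Add the two estimates and use $\sqrt{TD}\le T+D/4$. ∎

## 3. The multivariate setting

Operations on vectors are componentwise, and $\langle\boldsymbol a\rangle=\sum v_ja_j$. Let $\mathcal N$ be the space of vectors $\boldsymbol y$ for which $\langle\boldsymbol y\boldsymbol x\rangle$ is constant on $\mathcal E$. A point $\boldsymbol x\in\mathcal E$ equals $\Pi_{\boldsymbol w}(\boldsymbol z)$ exactly when $\boldsymbol w(\boldsymbol x-\boldsymbol z)\in\mathcal N$.

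Since $F$ is finite and coercive, (1.1) has a solution $\boldsymbol x^*$ and a multiplier $\boldsymbol y^*\in\mathcal N$ with $P_j^*=(x_j^*,y_j^*)\in\Gamma$. The convex function
$$\Psi(\boldsymbol x)=\sum_jv_j\psi_{P_j^*}(x_j)\ge0$$
coincides with $F-F(\boldsymbol x^*)$ on $\mathcal E$.

### 3.1. The algorithm

The inner iteration is Peaceman–Rachford splitting [14] with Halpern's anchor [10], a combination used in recent solvers; see [5]. Let each $\Sigma_j$ be a dilated copy of $\Gamma$ or a set $\Gamma^\varepsilon$. Such a set is monotone and meets each line $y+\tau x=p$, $\tau>0$, exactly once.

A *run* of length $n$ from $\boldsymbol p^1$ performs, for $k=1,\dots,n$,

$$\begin{aligned}&P_j^k=(x_j^k,y_j^k)\in\Sigma_j,\qquad y_j^k+\tau_jx_j^k=p_j^k,\\ &\hat{\boldsymbol x}^k=\Pi_{\boldsymbol\tau}(\boldsymbol x^k-\boldsymbol y^k/\boldsymbol\tau),\\ &\boldsymbol p^{k+1}=\tfrac1{k+1}\boldsymbol p^1+\tfrac k{k+1}\big(\boldsymbol p^k+2\boldsymbol\tau(\hat{\boldsymbol x}^k-\boldsymbol x^k)\big).\end{aligned}\tag{3.1}$$

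It returns $\boldsymbol P^n$, $\hat{\boldsymbol x}^n$, and $\boldsymbol p^n$.

**ALGORITHM 3.1.** *Splitting with $r$ positions of the asymptotes.* The input is a sequence (1.4).

**Step 1.** *Initialization.* Set $\boldsymbol\xi=\Pi_{\boldsymbol 1}(\boldsymbol 0)$, $Z_j=(\xi_j,\xi_j)$, and $i=1$.

**Step 2.** *Placement of the asymptotes.* Set $\delta=\varepsilon_{i-1}$, $\varepsilon=\varepsilon_i$, and $\theta=\varepsilon/(4\delta)$. Using either part of Theorem 2.5, choose an $M_i$-feasible $\tau_j$ for each $Z_j$. Set $n=\lceil48M_i\rceil$ and $\boldsymbol p=\boldsymbol y^c+\boldsymbol\tau\boldsymbol x^c$.

**Step 3.** *Contraction.* Perform $\lceil\log_2(4\bar\delta/\varepsilon)\rceil$ runs with $\Sigma_j=(1+\theta)\Gamma-\theta Z_j$. Each starts from the current $\boldsymbol p$ and replaces it by the returned one. Let $\boldsymbol b\in\mathcal E$ be the last point $\hat{\boldsymbol x}^n$.

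**Step 4.** *Centring.* Perform one run from $\boldsymbol p$ with $\Sigma_j=\Gamma^\varepsilon$. Set $\boldsymbol Z\leftarrow\boldsymbol P^n$ and $\boldsymbol c=\hat{\boldsymbol x}^n$.

**Step 5.** *Update.* Set
$$\boldsymbol\xi\leftarrow\frac{\boldsymbol c}2+\frac{(1-\theta)\boldsymbol b+4\theta\boldsymbol\xi}{2(1+3\theta)}.$$
If $i=r$, return $\boldsymbol\xi$. Otherwise increase $i$ and go to Step 2.

For $i=1$ the vector $\boldsymbol\tau$ is constant, so Step 1 shares its factorization.

### 3.2. A multivariate convergence result

**THEOREM 3.2.** *Under (1.2), Algorithm 3.1 returns $\boldsymbol\xi\in\mathcal E$ with $F(\boldsymbol\xi)-F(\boldsymbol x^*)\le40\varepsilon_r$. It uses at most $r$ factorizations, and its number of solves is at most*
$$1+49\big(4r+\log_2(1/\varepsilon_r)\big)\max_iM_i.$$

We need one preparatory estimate. It comes from the known potential argument for Halpern's iteration [6, 13]. We include the proof because $P_j^*$ need not lie on $\Sigma_j$. Write $(\boldsymbol p,\boldsymbol p')=\langle\boldsymbol p\boldsymbol p'/\boldsymbol\tau\rangle$, let $\|\cdot\|$ be the associated norm, and put $\boldsymbol p^*=\boldsymbol y^*+\boldsymbol\tau\boldsymbol x^*$.

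**LEMMA 3.3.** *Every run satisfies*
$$2\langle[\boldsymbol P^n,\boldsymbol P^*]\rangle+n\langle\boldsymbol\tau(\hat{\boldsymbol x}^n-\boldsymbol x^n)^2\rangle\le R^2/n,\qquad R=\|\boldsymbol p^1-\boldsymbol p^*\|.$$

*Proof.* Let $\mathcal T\boldsymbol p=\boldsymbol p+2\boldsymbol\tau(\hat{\boldsymbol x}-\boldsymbol x)$ and $\hat{\boldsymbol y}=\boldsymbol y+\boldsymbol\tau(\hat{\boldsymbol x}-\boldsymbol x)\in\mathcal N$. Then $\mathcal T\boldsymbol p=\hat{\boldsymbol y}+\boldsymbol\tau\hat{\boldsymbol x}$ and $\hat{\boldsymbol y}-\boldsymbol\tau\hat{\boldsymbol x}=\boldsymbol y-\boldsymbol\tau\boldsymbol x$. Since $\mathcal N$ is orthogonal to differences of points of $\mathcal E$,
$$\|\boldsymbol p-\boldsymbol p'\|^2-\|\mathcal T\boldsymbol p-\mathcal T\boldsymbol p'\|^2=4\langle[\boldsymbol P,\boldsymbol P']\rangle\ge0,$$
$$\|\boldsymbol p-\boldsymbol p^*\|^2-\|\mathcal T\boldsymbol p-\boldsymbol p^*\|^2=4\langle[\boldsymbol P,\boldsymbol P^*]\rangle.$$

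Put $\boldsymbol e_k=\boldsymbol p^k-\mathcal T\boldsymbol p^k$ and $\boldsymbol s_k=\boldsymbol p^k-\boldsymbol p^1$. The first identity gives
$$\|\boldsymbol e_{k+1}-\boldsymbol e_k\|^2\le2(\boldsymbol e_{k+1}-\boldsymbol e_k,\boldsymbol s_{k+1}-\boldsymbol s_k).$$
Multiply by $k(k+1)$ and substitute
$$k(\boldsymbol s_{k+1}-\boldsymbol s_k)=-\boldsymbol s_{k+1}-k\boldsymbol e_k,\qquad(k+1)(\boldsymbol s_{k+1}-\boldsymbol s_k)=-\boldsymbol s_k-k\boldsymbol e_k.$$
This shows that $k(k-1)\|\boldsymbol e_k\|^2+2k(\boldsymbol e_k,\boldsymbol s_k)$ is nonincreasing. It vanishes for $k=1$. The second identity now yields
$$4\langle[\boldsymbol P^n,\boldsymbol P^*]\rangle\le2R\|\boldsymbol e_n\|-n\|\boldsymbol e_n\|^2\le2R^2/n-\tfrac n2\|\boldsymbol e_n\|^2.$$
Finally, $\|\boldsymbol e_n\|^2=4\langle\boldsymbol\tau(\hat{\boldsymbol x}^n-\boldsymbol x^n)^2\rangle$. ∎

*Proof of Theorem 3.2.* Stage $i$ has at most $4+\log_2(\bar\delta/\varepsilon)$ runs of length at most $49M_i$, which gives the count. Step 5 forms a convex combination, so $\boldsymbol\xi\in\mathcal E$. We show by induction that, after stage $i$,
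$$\langle[\boldsymbol Z,\boldsymbol P^*]\rangle\le2\varepsilon_i,\qquad\Psi(2\boldsymbol\xi-\boldsymbol x^c)\le76\varepsilon_i.\tag{3.2}$$
By (2.2), the first inequality gives $\Psi(\boldsymbol x^c)\le4\varepsilon_i$. Convexity then gives $\Psi(\boldsymbol\xi)\le40\varepsilon_i$, as required.

At the start of any stage we claim that
$$\langle\lambda(\boldsymbol P^*)\rangle\le\varepsilon,\qquad\|\boldsymbol p-\boldsymbol p^*\|^2\le128M\bar\delta^2/\varepsilon,\tag{3.3}$$
where $M=M_i$. For $i>1$ this follows from (3.2) and Lemma 2.6 i). For $i=1$ we have $\lambda=\varepsilon/2$ and $\boldsymbol\xi\in\mathcal E\cap\mathcal N$, so
$$\langle(\boldsymbol\xi-\boldsymbol x^*)^2\rangle+\langle(\boldsymbol\xi-\boldsymbol y^*)^2\rangle=\langle(\boldsymbol x^*-\boldsymbol y^*)^2\rangle\le1.$$
Feasibility on long chords gives $\max\{\tau,1/\tau\}\le M$. Hence $\|\boldsymbol p-\boldsymbol p^*\|^2\le2M$, and (3.3) holds.

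Consider a run of Step 3 that starts at distance $R$ from $\boldsymbol p^*$. Write its output as $\tilde{\boldsymbol P}=\boldsymbol P+\theta(\boldsymbol P-\boldsymbol Z)$ with $P_j\in\Gamma$. Put $D_j=D(P_j,P_j^*)$ and $\tilde{\boldsymbol\rho}=\hat{\boldsymbol x}^n-\tilde{\boldsymbol x}$. Lemmas 3.3 and 2.6 ii) give
$$2\langle\boldsymbol D\rangle+n\langle\boldsymbol\tau\tilde{\boldsymbol\rho}^2\rangle\le6\varepsilon+R^2/n.$$
The next squared distance is thus at most $24M\langle\boldsymbol D\rangle\le72M\varepsilon+R^2/4$. By (3.3), both the last run of Step 3 and the run of Step 4 start with $R^2\le128M\varepsilon\le3n\varepsilon$. For the former,
$$\langle\boldsymbol D\rangle\le\tfrac92\varepsilon,\qquad n\langle\boldsymbol\tau\tilde{\boldsymbol\rho}^2\rangle\le9\varepsilon.$$

Let $\boldsymbol Z^+=(\boldsymbol x^+,\boldsymbol y^+)$ be the new centres, and put $\boldsymbol\rho=\boldsymbol c-\boldsymbol x^+$. Lemma 3.3 gives
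$$2\langle[\boldsymbol Z^+,\boldsymbol P^*]\rangle+n\langle\boldsymbol\tau\boldsymbol\rho^2\rangle\le3\varepsilon.$$
This proves the first part of (3.2). It also gives $n\langle\boldsymbol\tau\boldsymbol\rho^2\rangle\le5\varepsilon$, because $[Z_j^+,P_j^*]\ge-\varepsilon$ by (2.2).

The point $\boldsymbol\xi^+$ produced by Step 5 satisfies
$$2\boldsymbol\xi^+-\boldsymbol x^+=\frac{1+\theta}{1+3\theta}\big((1-\theta)\boldsymbol x+\theta\boldsymbol x^c+\boldsymbol t\big)+\frac{2\theta}{1+3\theta}(2\boldsymbol\xi-\boldsymbol x^c),$$
where $(1+\theta)\boldsymbol t=(1-\theta)\tilde{\boldsymbol\rho}+(1+3\theta)\boldsymbol\rho$. Since $\boldsymbol t^2\le2\tilde{\boldsymbol\rho}^2+4\boldsymbol\rho^2$, we have $M\langle\boldsymbol\tau\boldsymbol t^2\rangle\le\varepsilon$. By convexity and Lemma 2.6 iii),
$$\Psi(2\boldsymbol\xi^+-\boldsymbol x^+)\le7\cdot\tfrac92\varepsilon+5\varepsilon+2\theta\,\Psi(2\boldsymbol\xi-\boldsymbol x^c).$$
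The last term is zero for $i=1$ and at most $38\varepsilon$ otherwise. This proves (3.2). ∎

### 3.3. Optimality of the method

The following is our main result.

**THEOREM 3.4.** *For every convex $f$ satisfying (1.2), every $0<\varepsilon\le1$, and every $r\ge1$, the deterministic complexity defined in Section 1 satisfies*
$$K_f(\varepsilon,r)/1200<N_f(\varepsilon,r)\le C\,K_f(\varepsilon,r)\log(2/\varepsilon).$$

The lower bound uses a resisting oracle in the sense of [15], together with vertex rounding as in [3]. The oracle decides which coordinates lie on flat parts of $\Gamma$, and which on steep parts, only after the method has chosen its weights.

**PROPOSITION 3.5.** *Let $N\ge1$, and let $(J,n)$ be $(r,N)$ or $(N,1)$. For $i=1,\dots,J$, let $(P_i,P_i')$ be a $(\delta_i,\eta_i)$-admissible pair with spread $\Omega_i$. Suppose that positive rationals $\omega_i$ with sum 1 satisfy*
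$$\omega_i\Omega_i>32n\Big(2\varepsilon+\frac{\omega_i\eta_i}4+\sum_{k>i}\omega_k\delta_k\Big),\qquad i=1,\dots,J.\tag{3.4}$$
*Then every deterministic method with $N$ solves and at most $r$ factorizations receives the same answers on two affine subspaces $\mathcal A\subset\mathcal A'$ of some $\mathbb R^d$, with $v_j=1/d$, for which*
$$\min_{\mathcal A}F>\min_{\mathcal A'}F+\varepsilon.$$

*Proof.* Divide the coordinates into $J$ levels. Level $i$ consists of $n$ groups of even size $\omega_id/n$. The symbols $O(1)$ and $o(1)$ refer to $d\to\infty$ and are uniform in the queries.

Each weight vector splits each group into a *heavy* half and a *light* half, according to the size of $w_j$. A *type* of level $i$ is a value $((x,y),(x',y'))$ of $(P_i,P_i')$. The *residual* of a query $(\boldsymbol w,\boldsymbol z)$ with answer $\boldsymbol x$ is $\boldsymbol w(\boldsymbol x-\boldsymbol z)$. We maintain a vector $\boldsymbol g$, initially equal to $\mathbb EX_i$ on level $i$, and change it by two operations.

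*Opening a group.* Give each coordinate of the group a probability distribution on the types, and let $g_j$ be the resulting mean of $(x+x')/2$. We impose two requirements.

- The change of $\boldsymbol g$ is orthogonal to all residuals produced so far.
- For every weight vector seen so far, the distributions average to the law of $(P_i,P_i')$ on each half.

These are $O(1)$ linear equations. They hold if every coordinate receives that law. Choose a vertex of the solution polytope. There, all but $O(1)$ coordinates have a single type, since otherwise there would be more free directions than equations.

*Closing a group.* Let $(\boldsymbol w,\boldsymbol z)$ be the latest query and $\boldsymbol g^-$ the current $\boldsymbol g$. Call a vector *neutral* if it is orthogonal to $\boldsymbol w$, $\boldsymbol{wz}$, $\boldsymbol{wg}^-$, and all residuals produced so far. Give each coordinate of the group that has a single type a number $e_j$ with $|e_j|\le1$. Put
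$$h_j=e_j(x-x')/2,\qquad\text{and on the light half}\quad\chi_j=e_j(y-y')/2.$$
All other entries of $\boldsymbol h$ and $\boldsymbol\chi$ are zero. We require that both vectors be neutral and that the $e_j$ sum to zero over each type in each half. These are $O(1)$ homogeneous equations, so a vertex has $|e_j|=1$ with $O(1)$ exceptions.

Choose such a vertex and set $\boldsymbol g=\boldsymbol g^-+\boldsymbol h$. Put $u_j=y$ where $e_j=1$, and $u_j=y'$ where $e_j=-1$. Elsewhere in the group choose any $u_j\in\partial f(g_j)$. Then $(g_j,u_j)\in\Gamma$ throughout the group. These points are bounded, and their empirical law tends to the law of $P_i$. The means over the group satisfy
$$\overline{u h}=\tfrac14\mathbb E[P_i,P_i']+o(1),\qquad\overline{u(g-\mathbb EX_i)}=\operatorname{Cov}(X_i,Y_i)+o(1),\qquad\overline{u\chi}=\overline{\chi^2}+o(1).\tag{3.5}$$

*Answering query $t$.* If $(J,n)=(r,N)$, we pass to the next level whenever a new weight vector appears. If $(J,n)=(N,1)$, we do so at every query. To pass to the next level, close the remaining groups of the current one, if any, and open all groups of the next.

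Now close one open group, say of level $i$, and suppose that $m$ groups stay open. Put
$$\ell_t=\frac{\omega_i}{4n}\Big(m+\frac12\Big)\mathbb E[P_i,P_i']+\sum_{k>i}\omega_k\operatorname{Cov}(X_k,Y_k)\ge0.$$
Let $H^2$ be the contribution of the heavy half to $\langle\boldsymbol h^2\rangle$, and let $S^2=\langle\boldsymbol\chi^2\rangle$. The weight vector $\boldsymbol w$ had been seen when the group was opened, so
$$H^2=\frac{\omega_i}{8n}\mathbb E(X_i-X_i')^2+o(1),\qquad S^2=\frac{\omega_i}{8n}\mathbb E(Y_i-Y_i')^2+o(1).$$
By (3.4), $HS>4(2\varepsilon+\ell_t)$ for large $d$. The number $\beta=2(2\varepsilon+\ell_t)/S^2=O(1)$ thus satisfies $\beta S<H/2$. Since $\boldsymbol\chi$ lives on the light half, $\langle\boldsymbol w(\beta\boldsymbol\chi)^2\rangle\le\frac14\langle\boldsymbol w\boldsymbol h^2\rangle$.

Choose a nonzero neutral vector $\boldsymbol\nu_t$, supported on the light half and orthogonal to $\boldsymbol 1,\boldsymbol g^-,\boldsymbol h,\boldsymbol\chi,\boldsymbol u$. Scale it so that $\boldsymbol\sigma=\beta\boldsymbol\chi+\boldsymbol\nu_t$ satisfies
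$$\langle\boldsymbol w\boldsymbol\sigma^2\rangle=\langle\boldsymbol w\boldsymbol h^2\rangle.\tag{3.6}$$
The triangle inequality gives $\langle\boldsymbol w\boldsymbol\nu_t^2\rangle\ge\frac14\langle\boldsymbol w\boldsymbol h^2\rangle$, and hence $\langle\boldsymbol\nu_t^2\rangle\ge H^2/4$. Define
$$\boldsymbol a_t=\boldsymbol g^-+(\boldsymbol h+\boldsymbol\sigma)/2.$$
The answer is the $\boldsymbol w$-weighted projection of $\boldsymbol z$ onto the affine hull of $\boldsymbol a_1,\dots,\boldsymbol a_t$.

After query $N$, open and close all remaining groups. From now on $\boldsymbol g$ is the final vector. Let $\mathcal A$ be the affine hull of $\boldsymbol a_1,\dots,\boldsymbol a_N$, and let $\mathcal A'$ be that of $\mathcal A$ and $\boldsymbol g$.

*Consistency.* On the group used for query $t$, the answer is a linear combination of $\boldsymbol 1$, $\boldsymbol g^-$, and $\boldsymbol h+\boldsymbol\sigma$. By neutrality and (3.6), its residual is orthogonal to $(\boldsymbol h-\boldsymbol\sigma)/2=\boldsymbol g^-+\boldsymbol h-\boldsymbol a_t$. By construction, the residual is also orthogonal to all later changes of $\boldsymbol g$ and all later vectors $\boldsymbol\sigma$. As the residual of a projection, it is orthogonal to $\boldsymbol a_k-\boldsymbol a_t$ for $k<t$. Hence it is orthogonal to every direction of $\mathcal A'$, and the answer is correct for both subspaces.

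*The gap.* Consider $\boldsymbol a_t-\boldsymbol g$ group by group, according to the state at query $t$. It vanishes on groups closed earlier and equals $(\boldsymbol\sigma-\boldsymbol h)/2$ on the group used for that query. On an open group it is minus the vector $\boldsymbol h$ of that group. On an unopened group of level $k$ it equals $\mathbb EX_k-\boldsymbol g$. By (3.5),
$$\langle\boldsymbol u(\boldsymbol a_t-\boldsymbol g)\rangle=\tfrac12\beta S^2-\ell_t+o(1)=2\varepsilon+o(1).$$

Suppose that $\boldsymbol a=\sum c_t\boldsymbol a_t$, with $\sum c_t=1$, satisfies $F(\boldsymbol a)\le F(\boldsymbol g)+\varepsilon$. The quadratic growth of $f$ gives $\langle\boldsymbol a^2\rangle=O(1)$. Since $\langle\boldsymbol\nu_t\boldsymbol a\rangle=\frac12c_t\langle\boldsymbol\nu_t^2\rangle$, every $c_t$ is $O(1)$. The subgradient inequality then gives
$$F(\boldsymbol a)\ge F(\boldsymbol g)+\langle\boldsymbol u(\boldsymbol a-\boldsymbol g)\rangle=F(\boldsymbol g)+2\varepsilon+o(1).$$
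This is a contradiction for large $d$. ∎

*Proof of Theorem 3.4.* Write $K=K_f(\varepsilon,r)$.

For the upper bound, put $\varepsilon'=\varepsilon/40$ and $r_0=1+\lceil\log_2(1/\varepsilon')\rceil$. Lemma 2.1 gives $K_f(\varepsilon',r)\le40K$. Apply Theorem 3.2 with $M_i=12\kappa(\varepsilon_{i-1},\varepsilon_i)$. If $r\le r_0$, use a nearly optimal sequence ending at $\varepsilon'$. Otherwise use the $r_0$ tolerances $\varepsilon_i=\max\{2^{1-i},\varepsilon'\}$, for which
$$\kappa(\varepsilon_{i-1},\varepsilon_i)\le3\kappa(\varepsilon',\varepsilon')\le3K_f(\varepsilon',r).$$

For the lower bound, at least one solve is necessary, so suppose that $1\le N\le K/1200$. We verify (3.4) in two cases.

*Case I: $\kappa(\varepsilon,\varepsilon)\ge K/4$.* Take $(J,n)=(N,1)$, $\omega_i=1/N$, and $\delta_i=\eta_i=\varepsilon$, with $\Omega_i>K\varepsilon/5$. The left side of (3.4) exceeds $240\varepsilon$, and the right side is at most $96\varepsilon$.

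*Case II: $\kappa(\varepsilon,\varepsilon)<K/4$.* Starting from $\varepsilon_0=\infty$, we construct $\varepsilon_1,\dots,\varepsilon_r\in(\varepsilon,1)$ with
$$\kappa(\varepsilon_{i-1},\varepsilon_i)=K/2,\qquad\varepsilon_i\le\varepsilon_{i-1}/2.$$
At each step $\kappa(\varepsilon_{i-1},\varepsilon)>K/2$, for otherwise the sequence $\varepsilon_0,\dots,\varepsilon_{i-1},\varepsilon,\dots,\varepsilon$ would give $K\le K/2$. On the other hand, $\kappa(\infty,1)\le3<K/2$, and for $i>1$,
$$\kappa(\varepsilon_{i-1},\varepsilon_{i-1}/2)\le2\kappa(\varepsilon,\varepsilon)<K/2.$$
Continuity and monotonicity provide $\varepsilon_i$.

Take $(J,n)=(r,N)$, $\delta_i=\varepsilon_{i-1}$, and $\eta_i=\varepsilon_i$, with $\Omega_i>K\varepsilon_i/3$. Let $\omega_i$ be proportional to $(4/3)^i$. Then $\omega_r\ge\frac14$ and $\omega_{i+1}\varepsilon_{i+1}\le\frac23\omega_i\varepsilon_i$. The bracket in (3.4) is therefore at most $(8+\frac14+4)\omega_i\varepsilon_i$, and (3.4) follows from $392N<K/3$.

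In both cases the method gives the same output on $\mathcal A$ and $\mathcal A'$. If this output is feasible for $\mathcal A$, its error on $\mathcal A'$ exceeds $\varepsilon$. ∎

The same two subspaces show that the lower bound also applies to estimating the minimum value within $\varepsilon/2$. We now give two consequences, under the assumptions of Theorem 3.4.

**COROLLARY 3.6.** *With the explicit curvatures of Theorem 2.5 ii), Algorithm 3.1 reaches accuracy $\varepsilon$ with at most $r$ factorizations and $C\varepsilon^{-\alpha_r}\log(2/\varepsilon)$ solves.*

*Proof.* We have $\alpha_r=\frac12+\frac1{2(2^r-1)}$, so $\varepsilon^{-\alpha_r}\le2\varepsilon^{-1/2}$ once $2^r\ge\log_2(1/\varepsilon)$. We may therefore assume $r=O(\log(2/\varepsilon))$. Put $m=(\varepsilon/40)^{-\alpha_r}$ and $\varepsilon_i=m^{-(2-2^{1-i})}$ for $i\ge1$. Then $\varepsilon_r=\varepsilon/40$ and $M_i=16m$ for all $i$. Apply Theorem 3.2. ∎

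**COROLLARY 3.7.** *For every $r$, $\ N_f(\varepsilon,1)\le C\,N_f(\varepsilon,r)^2\log(2/\varepsilon)$. If $f$ is $(1/\gamma)$-strongly convex or $f'$ is $\gamma$-Lipschitz, then*
$$N_f(\varepsilon,1)\le C\sqrt\gamma\,N_f(\varepsilon,r)\log(2/\varepsilon).$$

*Proof.* Take $A,B$ from (2.3) with $\delta=\infty$, so that $D(P,P')=[P,P']+\varepsilon$. Taking expectations gives $K_f(\varepsilon,1)\le2\sqrt{AB}$.

Given a chord $Q,Q'$, choose $Q''\in\Gamma$ on the same side of $Q$ as $Q'$. Draw the chords $Q,Q'$ and $Q,Q''$ with probabilities $\varepsilon/(2D(Q,Q'))$ and $\varepsilon/(2D(Q,Q''))$. Otherwise put $P=P'=Q$. All values lie on one side of $Q$, so $\operatorname{Cov}(X,Y)\le\mathbb E[P,Q]\le\varepsilon$. The pair is thus $(\varepsilon,\varepsilon)$-admissible.

Sending $Q''$ to infinity and optimizing over $Q,Q'$ gives $\kappa(\varepsilon,\varepsilon)\ge\frac12\sqrt{\max\{A,B\}}$. Hence
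$$K_f(\varepsilon,1)\le4\sqrt{\min\{A,B\}}\,K_f(\varepsilon,r)\le8K_f(\varepsilon,r)^2.$$
Either additional hypothesis gives $\min\{A,B\}\le\gamma$. Now use Theorem 3.4. ∎

**REMARK 3.8.** The explicit rule starts from $\tau=1$ for every $f$, and the remaining estimates are coordinatewise. Corollary 3.6 therefore also holds when each coordinate has its own convex $f_j$ satisfying (1.2). This covers all convex 1-Lipschitz losses, such as the absolute and hinge losses, provided that some minimizer has $|x_j^*|\le1$ for all $j$. It suffices to add $\frac12(|x|-1)_+^2$ to each loss and to replace the sum $f_j(x)$ by $f_j(2x)/4$.

## 4. Minimum compliance design of a truss

Consider a truss under one load, with relative bar lengths $v_j$ and cross sections $0\le s_j\le1$. Let $\mathcal E$ be the set of bar forces in equilibrium with the load. By the complementary energy principle, the compliance is $\min_{\mathcal E}\sum v_jx_j^2/s_j$. We minimize half the sum of the compliance and the material cost $\sum v_js_j$, the price being normalized by the choice of units. Eliminating the cross sections gives (1.1) with

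$$f(x)=\inf_{0<s\le1}\frac12\Big(\frac{x^2}s+s\Big)=\begin{cases}|x|,&|x|\le1,\\(x^2+1)/2,&|x|>1.\end{cases}\tag{4.1}$$

This function satisfies (1.2). Any $\boldsymbol x\in\mathcal E$ yields the design $s_j=\min\{1,|x_j|\}$, whose cost is at most $F(\boldsymbol x)$.

After an affine change of variables, the first line of (3.1) in Step 3 minimizes $f(x)+\frac\tau2(x-z)^2$. Minimizing over $x$ before $s$ turns this into

$$\min_{0\le s\le1}\Big(\frac{z^2}{s-a}+s\Big),\qquad a=-1/\tau.$$

This is the linear-plus-pole form of [2]. Its explicit solution is $a+|z|$, truncated to $0\le s\le1$, and then $x=sz/(s-a)$. Step 4 requires the root of one monotone scalar equation per bar and iteration.

The matrix to be factorized is the stiffness matrix of the truss with cross sections $-a_j$. The explicit rule starts from $a_j=-1$. After a stage with tolerance $\delta$, it moves the asymptotes to
$$a_j=-\frac{U_j-L_j}{2\sqrt\delta}.$$

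Mesh-independent behaviour has been observed numerically for related design methods; see, for example, [12]. The upper bound below holds for every truss of the above kind, whatever its size or conditioning. The lower bound ranges over arbitrary equilibrium matrices, and we do not claim that its instances are planar or spatial trusses.

**THEOREM 4.1.** *For the function (4.1), all $0<\varepsilon\le1$, and all $r\ge1$,*
$$\varepsilon^{-\alpha_r}/1200<N_f(\varepsilon,r)\le C\varepsilon^{-\alpha_r}\log(2/\varepsilon).$$

*Proof.* The upper bound is Corollary 3.6. For the lower bound, draw the horizontal chord $(0,1),(1,1)$ with probability $\bar\delta/2$. Otherwise draw the vertical chord $(0,-1),(0,1)$. Then
$$\mathbb E[P,P']=0,\qquad\operatorname{Cov}(X,Y)\le\bar\delta/4,\qquad\Omega\ge\sqrt{\bar\delta}.$$
Thus $\kappa(\delta,\varepsilon)\ge\sqrt{\bar\delta}/\varepsilon$. For every sequence (1.4), telescoping gives
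$$\prod_{i=1}^r\kappa(\varepsilon_{i-1},\varepsilon_i)^{2^{i-r}}\ge1/\varepsilon.$$
The exponents sum to $1/\alpha_r$, so $K_f(\varepsilon,r)\ge\varepsilon^{-\alpha_r}$. Apply Theorem 3.4. ∎

**TABLE 4.1.** *Optimal exponent of $1/\varepsilon$ in $N_f(\varepsilon,r)$ for the function (4.1).*

| Factorizations $r$ | 1 | 2 | 3 | 4 | 5 | unlimited |
|---|---|---|---|---|---|---|
| Exponent $\alpha_r$ | $1$ | $2/3$ | $4/7$ | $8/15$ | $16/31$ | $1/2$ |

As $\varepsilon\to0$, it follows that $(1+o(1))\log_2\log_2(1/\varepsilon)$ factorizations are necessary and sufficient, in this model, to finish within $O(\varepsilon^{-1/2}\log(1/\varepsilon))$ solves. The same exponents arise from a similar recursion for batched bandit problems [18].

## 5. Concluding remarks

For convex functions satisfying (1.2), the deterministic black-box cost of restricting the moves of the asymptotes is determined, up to one logarithm, by an extremal problem in the plane. The same random pairs on $\Gamma$ govern both the choice of the curvatures and the construction of the hard instances.

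Several questions remain.

- The logarithmic gap in Theorem 3.4 is not closed.
- The lower bound uses large dimensions. It does not cover randomized methods or methods that inspect the constraint matrix directly.
- The analysis assumes exact solves and exact scalar computations. The constants are not optimized, and no numerical experiments are reported.
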